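\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{openproblem}{Open Problem}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\fat}{\operatorname{fat}}
\newcommand{\VC}{\operatorname{VC}}
\newcommand{\gs}{\gamma^{*}}

\title{The Scale-Sensitive Sauer--Shelah Lemma\\ Needs Its Second Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
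The scale-sensitive Sauer--Shelah lemma of Alon, Ben-David, Cesa-Bianchi and Haussler bounds the number of functions from $n$ points to $b$ levels that can be pairwise two levels apart, given that their fat-shattering dimension is at most $d$. Unlike the binary lemma, it gives only a quasi-polynomial bound in $n$. We show that this is unavoidable, and determine the logarithm of the extremal size up to absolute constants: it is $\Theta(d\log b+d\log^2(2n/d))$. The lower bound comes from a new partial concept class of VC dimension 1 in which $n^{\Omega(\log n)}$ concepts conflict pairwise. We make this class total using a label that cannot take part in shattering. For real-valued classes, we show that packing entropy of order $\log^2 n$ can occur at separations up to twice the critical fat-shattering scale, and never at larger ones.
\end{abstract}

\section{Introduction}
\label{sec:intro}

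Many generalization bounds begin by counting the ways in which a hypothesis class can behave on a sample. For binary classes, the count is given by the Sauer--Shelah lemma \cite{VC71,Sau72,She72}: a class of VC dimension $d$ has at most $(en/d)^d$ behaviors on $n\ge d$ points. Thresholds on the line, for example, have only $n+1$. A real-valued class can have infinitely many behaviors on a single point, so one instead counts behaviors that are \emph{well separated}. This count is the \emph{packing number}, and the role of the VC dimension is taken by the \emph{fat-shattering dimension} \cite{KS94}.

The two were connected by Alon, Ben-David, Cesa-Bianchi and Haussler \cite{ABCH97}. After rounding, their setting is the following. Functions map $n$ points to the levels $\{0,\dots,b-1\}$. Two values count as different if they are at least two levels apart, both for separating functions and for shattering points. Let $M(n,d,b)$ be the largest size of a pairwise separated class of dimension at most $d$. The \emph{scale-sensitive Sauer--Shelah lemma} of \cite{ABCH97} gives
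\begin{equation}
\label{eq:abch}
\log M(n,d,b)=O\big(d\,\log(bn)\,\log(bn/d)\big).
\end{equation}
This lemma is the combinatorial core of their characterization of uniform convergence, and it underlies the classical margin bounds \cite{SBWA98,AB99}. Compared with the binary lemma, however, it has a second logarithm: for fixed $d$ and $b$, the bound on $M$ is $n^{O(\log n)}$. The authors of \cite{ABCH97} asked whether the resulting $\log^2 n$ dependence is inherent.

There has been substantial progress on variants of this question. Rudelson and Vershynin \cite{RV06} lowered the exponent from $2$ to $1+\rho$, at the price of a separation that is $O(1/\rho)$ times the shattering scale. Recently, Aiyer, Mansour, Moran, Shao and Waknine \cite{AMMSW26} bypassed packings and studied \emph{covering} numbers directly. Let $\gs$ be the scale above which the fat-shattering dimension of a class is finite. They showed that the logarithm of the covering number is $O(\log^2n)$ at radii above $\gs/2$, that this is nearly tight at radii below $\gs$, and that it improves to $O(\log n)$ at radii above $2\gs$. They left the radii in $(\gs,2\gs]$ open.

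None of these results decides whether the lemma \eqref{eq:abch} itself is tight. The covering lower bounds come from the refutation of the Alon--Saks--Seymour conjecture, and the classes obtained in this way have packings of only \emph{linear} size (Section~\ref{subsec:ass}). To our knowledge, the best lower bound on $\log M(n,d,b)$ in the literature is the elementary $\Omega(d\log(bn/d))$. If that were the truth, then the real-valued lemma would have the same form as the binary one. Is the second logarithm in \eqref{eq:abch} only a defect of the proof?

We show that it is not, and find the correct bound in all three parameters.

\begin{theorem}[Optimal scale-sensitive Sauer--Shelah lemma]
\label{thm:main}
For all integers $n\ge d\ge1$ and $b\ge3$,
\[
\log M(n,d,b)=\Theta\big(d\log b+d\log^2(2n/d)\big),
\]
where the implied constants are absolute. In particular, $M(n,1,3)=n^{\Theta(\log n)}$.
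\end{theorem}

Thus the dependence on $n$ in \eqref{eq:abch} is correct already for three levels and dimension 1, while the number of levels contributes only an additive term. We also determine the separations at which the second logarithm is needed in full. Write $P(\cF,\varepsilon,n)$ for the sup-norm packing number of $\cF$ on $n$ points at separation $\varepsilon$, and $N(\cF,\varepsilon,n)$ for the covering number at radius $\varepsilon$.

\begin{theorem}[The range of the second logarithm]
\label{thm:scales}
The following hold for classes of $[0,1]$-valued functions, as $n\to\infty$.
\begin{enumerate}
\item[(1)] There is a class $\cF$ with $\gs=1/2$ such that $\log P(\cF,\varepsilon,n)=\Theta(\log^2n)$ for all $\varepsilon\in(\gs,2\gs]$.
\item[(2)] For every class $\cF$ and every $\varepsilon>\gs$, both $\log P(\cF,2\varepsilon,n)$ and $\log N(\cF,\varepsilon,n)$ are $O(\log^2n/\log\log n)$. The constant depends on $\cF$ and $\varepsilon$.
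\item[(3)] There is a class $\cF$ with $\gs=1/3$ such that $\log P(\cF,3\gs,n)\ge(\log n)^{4/3-o(1)}$. The same lower bound holds for $\log N(\cF,\varepsilon,n)$ for all $\varepsilon<3\gs/2$.
\end{enumerate}
\end{theorem}

Our lower bounds follow the strategy with which Pabbaraju \cite{Pab24} separated multiclass learnability from sample compression. That work takes a hard \emph{partial} class of VC dimension 1 and fills its undefined entries with \emph{new labels}, chosen so that they create no new shattering. The resulting total class is as hard as the partial one and has the same dimension. To apply this strategy here, we need a partial class that is hard in a stronger sense than the known ones. For part (3), we also need a way of placing two new labels on the real line without increasing the dimension.

\section{Preliminaries and Background}
\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$, and $\log$ is to base 2. Partial classes are denoted by $\cH$, and total classes by $\cF$ or $\cG$. The restriction of a function $f$ to a set $S$ is $f|_S$.

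\subsection{Partial Classes, Conflicts and Disambiguation}

\begin{definition}[Partial concept classes \cite{AHHM21}]
A partial concept class is a set $\cH\subseteq\{0,1,\star\}^{\cX}$, where $\star$ stands for ``undefined''. It shatters $S\subseteq\cX$ if every pattern in $\{0,1\}^S$ is the restriction of some $h\in\cH$. The largest size of a shattered set is $\VC(\cH)$. Two concepts $h,h'$ \emph{conflict} at $x$ if $\{h(x),h'(x)\}=\{0,1\}$. We call $\cH$ \emph{pairwise conflicting} if every two of its members conflict at some point.
\end{definition}

As in \cite{Pab24}, a disambiguation may use labels that the partial class does not use. Our labels are ordered, and we place the two original ones at the ends.

\begin{definition}[Disambiguation with $b$ levels]
A $b$-level disambiguation of $\cH$ is a class $\{\bar h:h\in\cH\}\subseteq\{0,\dots,b-1\}^{\cX}$ in which $\bar h(x)=0$ whenever $h(x)=0$, and $\bar h(x)=b-1$ whenever $h(x)=1$.
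\end{definition}

\subsection{Fat-Shattering Dimension}

\begin{definition}[Fat-shattering dimension \cite{KS94}]
Let $\cF\subseteq\mathbb{R}^{\cX}$ and $\gamma>0$. For a finite set $S\subseteq\cX$ and $\theta\in\mathbb{R}^S$, we say that $\cF$ $\gamma$-shatters the pair $(S,\theta)$ if for every $S'\subseteq S$, some $f\in\cF$ satisfies
\[
f(x)\ge\theta_x+\gamma\ \text{ for all }x\in S',\qquad f(x)\le\theta_x\ \text{ for all }x\in S\setminus S'.
\]
We refer to these two conditions as the \emph{high} and \emph{low} sides at $x$. The supremum of $|S|$ over $\gamma$-shattered pairs is $\fat_\gamma(\cF)$. The \emph{critical scale} of $\cF$ is $\gs=\inf\{\gamma>0:\fat_\gamma(\cF)<\infty\}$.
\end{definition}

Here $\gamma$ is the full gap between the two sides, as in \cite{AMMSW26}. For an integer-valued class, we can replace each $\theta_x$ by $\lfloor\theta_x\rfloor$, so that $\fat_\gamma=\fat_{\lceil\gamma\rceil}$ and integer thresholds suffice. For such classes, $\fat_2$ is the \emph{strong dimension} of \cite{ABCH97}.

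\subsection{Packing and Covering Numbers}

\begin{definition}[Packing and covering]
A set of functions is $\varepsilon$-separated on $S$ if every two of them differ by at least $\varepsilon$ at some point of $S$. The packing number $P(\cF,\varepsilon,n)$ is the largest size of a subset of $\cF$ that is $\varepsilon$-separated on a set of at most $n$ points. The covering number $N(\cF,\varepsilon,n)$ is the least $N$ such that, on every set of at most $n$ points, $\cF$ is covered by $N$ closed sup-norm balls of radius $\varepsilon$ with arbitrary centers. Finally,
\[
M(n,d,b)=\max\big\{|\cF|:\ \cF\subseteq\{0,\dots,b-1\}^{[n]}\text{ is $2$-separated and }\fat_2(\cF)\le d\big\}.
\]
\end{definition}

\subsection{The Partial Class of \texorpdfstring{\cite{AHHM21}}{AHHM21}}
\label{subsec:ass}

The hard partial class used in \cite{Pab24} is due to \cite{AHHM21}. It starts from a graph whose edges are partitioned into $n$ complete bipartite graphs. These are the points of the domain. Each vertex gives a partial concept that records on which side of each bipartite graph it lies, if any. Two concepts conflict exactly when their vertices are adjacent. The chromatic number of such a graph can be $n^{\Omega(\log n)}$ \cite{Pab26}, improving on \cite{BBGJK21}, and this is what makes the class hard to cover and hard to compress.

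A packing, on the other hand, corresponds to a \emph{clique}. By the Graham--Pollak theorem \cite{GP72}, partitioning the edges of a clique on $k$ vertices takes at least $k-1$ complete bipartite graphs. So every class of this form has at most $n+1$ pairwise conflicting concepts, however the graph is chosen. We therefore need a different class, in which two concepts may conflict at many points although no two points are shattered.

\section{Lower Bounds via Disambiguation}
\label{sec:lb}

\subsection{One New Label}

Our main ingredient is the following partial class, which is constructed in Appendix~\ref{app:clique}.

\begin{lemma}[Many pairwise conflicting concepts]
\label{lem:clique}
There is an absolute constant $c>0$ such that for every $n\ge1$, there is a partial class $\cH_n\subseteq\{0,1,\star\}^{[n]}$ with the following properties:
\begin{enumerate}
\item $\VC(\cH_n)\le1$,
\item $\cH_n$ is pairwise conflicting,
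\item $\log|\cH_n|\ge c\log^2(2n)$.
\end{enumerate}
\end{lemma}

A conflict involves only defined entries, so it survives any way of filling in the others.

\begin{proposition}[Conflicts survive disambiguation]
\label{prop:survive}
If $\cH$ is pairwise conflicting, then every $b$-level disambiguation of $\cH$ is $(b-1)$-separated and has $|\cH|$ members.
\end{proposition}

It remains to choose a disambiguation of small dimension. Two levels cannot work, by the binary Sauer--Shelah lemma. In \cite{Pab24}, a new label is harmless because no other concept uses it. For ordered labels, a new label is harmless if it is too close to all the other labels.

\begin{lemma}[A middle label preserves the dimension]
\label{lem:middle}
Let $\cF$ be the $3$-level disambiguation of $\cH$ that assigns level $1$ to every undefined entry. Then $\fat_2(\cF)=\VC(\cH)$.
\end{lemma}
\begin{proof}
The only levels at distance at least 2 are $0$ and $2$. So at every point of a $2$-shattered pair, the low side contains only level $0$ and the high side contains only level $2$. These are exactly the entries at which the partial concept equals $0$ and $1$, respectively. Hence $\cF$ and $\cH$ shatter the same sets.
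\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $n_0=\lfloor n/d\rfloor$, and choose $d$ disjoint blocks of $n_0$ points in $[n]$. Let $\cH$ consist of all partial concepts that equal some member of $\cH_{n_0}$ on each block, and $\star$ outside the blocks. A shattered set has at most one point in each block, so $\VC(\cH)\le d$. Two distinct concepts differ on some block, and so they conflict there. Proposition~\ref{prop:survive} and Lemma~\ref{lem:middle} give
\[
\log M(n,d,b)\ge\log M(n,d,3)\ge cd\log^2(2n_0)\ge\tfrac{c}{4}\,d\log^2(2n/d).
\]
Next, consider all functions that take even levels on $[d]$ and vanish elsewhere. This class is $2$-separated, has dimension at most $d$, and has $\lceil b/2\rceil^d\ge b^{d/2}$ members. Averaging the two lower bounds on $\log M(n,d,b)$ completes the proof.
\end{proof}

\subsection{Two New Labels}

To obtain a separation of 3 while still controlling $\fat_2$, we must use four levels. Now no level is harmless: level $1$ can be shattered against level $3$, and level $2$ against level $0$. Every undefined entry has to be assigned to one half of the range, and these choices must be coordinated. We use the following structure, constructed in Appendix~\ref{app:tests}.

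\begin{lemma}[Points with tests]
\label{lem:tests}
For every sufficiently large $r$, there are a finite set $U$, a set $\cC\subseteq\{0,1\}^U$ with $|\cC|\ge e^{r^2/8}$, and a domain $\cX$ with $\log|\cX|=O(r^{3/2}\sqrt{\log r})$, as follows. Each $x\in\cX$ has a set $V_x\subseteq U$, two patterns $\lambda_x,\mu_x\in\{0,1\}^{V_x}$, and a nonempty family of subsets of $V_x$ called its \emph{tests}, such that:
\begin{enumerate}
\item any two tests of $x$, possibly equal, share an element at which $\lambda_x$ and $\mu_x$ differ;
\item for distinct $x,x'\in\cX$, either $V_{x'}$ contains a test of $x$, or $V_x$ contains a test of $x'$;
\item for distinct $a,a'\in\cC$, some $x\in\cX$ has $a|_{V_x}=\lambda_x$ and $a'|_{V_x}=\mu_x$.
\end{enumerate}
\end{lemma}

For $a\in\cC$, let $h_a(x)$ be $1$ if $a|_{V_x}=\lambda_x$, be $0$ if $a|_{V_x}=\mu_x$, and be $\star$ otherwise. This is well defined by property 1, and the concepts $h_a$ conflict pairwise by property 3.

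\begin{lemma}[Disambiguation by tests]
\label{lem:four}
The class $\{h_a:a\in\cC\}$ has a $4$-level disambiguation $\cF$ with $\fat_2(\cF)\le1$.
\end{lemma}
\begin{proof}
Define
\[
\bar h_a(x)=\begin{cases}
3&\text{if }h_a(x)=1,\\
0&\text{if }h_a(x)=0,\\
2&\text{if }h_a(x)=\star\text{ and $a$ agrees with $\lambda_x$ on all of some test of }x,\\
1&\text{otherwise.}
\end{cases}
\]
By property 1, $a$ cannot agree with $\lambda_x$ on one test and with $\mu_x$ on the same or another test. Therefore, for every test $T$ of $x$,
\begin{equation}
\label{eq:force}
a|_T=\lambda_x|_T\ \Longrightarrow\ \bar h_a(x)\ge2,
\qquad
a|_T=\mu_x|_T\ \Longrightarrow\ \bar h_a(x)\le1.
\end{equation}

Suppose that two points $x,x'$ are $2$-shattered. At each of them, the two sides are either $\{0\}$ and $\{2,3\}$, or $\{0,1\}$ and $\{3\}$. Call the side with a single level the \emph{narrow} side. By property 2, we may assume that $V_{x'}$ contains a test $T$ of $x$. Choose $a$ such that $\bar h_a$ is on the narrow side at both points. Choose $a'$ such that $\bar h_{a'}$ is on the narrow side at $x'$ and on the other side at $x$.

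The narrow side at $x'$ fixes all the bits in $V_{x'}$, so $a'|_T=a|_T$. If the narrow side at $x$ is $\{3\}$, then $a|_T=\lambda_x|_T$, and \eqref{eq:force} gives $\bar h_{a'}(x)\ge2$. If it is $\{0\}$, then $a|_T=\mu_x|_T$, and \eqref{eq:force} gives $\bar h_{a'}(x)\le1$. Both cases contradict the choice of $a'$.
\end{proof}

\subsection{One Class for All Sample Sizes}

\begin{proof}[Proof of parts (1) and (3) of Theorem~\ref{thm:scales}]
Let $\cF_0,\cF_1,\dots$ be nonempty integer-valued classes on disjoint blocks, each with $\fat_2\le1$. Fix a default function in each class. Let $\cG$ consist of the functions that, for some $j$, equal a member of $\cF_j$ on block $j$ and equal the default on all other blocks. The restriction of $\cG$ to block $j$ is exactly $\cF_j$, so no two points of one block are $2$-shattered. Two points in different blocks are not shattered either, since that would require a function that differs from the default at both. Thus $\fat_2(\cG)\le1$. We always take $\cF_0=\{0,1\}^{\mathbb{N}}$, so that $\fat_1(\cG)=\infty$ and $\cG$ has critical scale exactly 1.

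For part (1), let $\cF_n$ be the disambiguation of $\cH_n$ from Lemma~\ref{lem:middle}, and let $\cF=\{f/2:f\in\cG\}$. Then $\gs=1/2$ and $\log P(\cF,\varepsilon,n)\ge c\log^2(2n)$ for all $\varepsilon\le1$. For the matching upper bound, choose $\varepsilon'$ with $\gs/2<\varepsilon'<\varepsilon/2$. Then $P(\cF,\varepsilon,n)\le N(\cF,\varepsilon',n)$, and $\log N(\cF,\varepsilon',n)=O(\log^2n)$ for every $\varepsilon'>\gs/2$ by \cite[Theorem 2]{AMMSW26}.

For part (3), let $\cF_1,\cF_2,\dots$ be the classes from Lemma~\ref{lem:four} for all large $r$, and let $\cF=\{f/3:f\in\cG\}$. Then $\gs=1/3$. For large $n$, there is $r=\Omega((\log n)^{2/3}/(\log\log n)^{1/3})$ whose block has at most $n$ points. Hence
\[
\log P(\cF,1,n)=\Omega\big((\log n)^{4/3}/(\log\log n)^{2/3}\big).
\]
A ball of radius less than $1/2$ contains at most one member of a $1$-separated set, which gives the claim about covers.
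\end{proof}

\begin{remark}
The remaining statements are upper bounds, namely the upper bound in Theorem~\ref{thm:main} and part (2) of Theorem~\ref{thm:scales}. Both are proved in Appendix~\ref{app:upper}.
\end{remark}

\section{Discussion}
\label{sec:discussion}

A single middle level changes the growth in the Sauer--Shelah lemma from polynomial to quasi-polynomial. We now give two further consequences of Lemma~\ref{lem:clique}, and then describe what remains open for covering numbers.

\subsection{Haussler's Packing Lemma for Partial Classes}

Haussler \cite{Hau95} showed that a total binary class of VC dimension $d$ has at most $(O(1/\delta))^d$ members that pairwise disagree on a $\delta$-fraction of the domain. Alon, Hanneke, Moran and Waknine \cite{AHMW26} proved a covering version for partial classes on finite domains: for $\varepsilon\le1/2$, there are $2^{O(d\log^2(1/\varepsilon))}$ total binary functions such that each concept conflicts with one of them on at most an $\varepsilon$-fraction of the domain. They also showed that this is optimal for covers. The same order is optimal for packings.

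\begin{corollary}
For $d\ge1$ and all $\delta$ below an absolute constant, the largest size of a partial class of VC dimension at most $d$ on a finite domain, whose members pairwise conflict on at least a $\delta$-fraction of the domain, is $2^{\Theta(d\log^2(1/\delta))}$.
\end{corollary}
\begin{proof}
For the upper bound, apply the result of \cite{AHMW26} with $\varepsilon=\delta/3$. No total function can serve two of the concepts. For the lower bound, let $n_0=\lfloor1/(2\delta)\rfloor$ and $K=|\cH_{n_0}|$, which is at least 16 for small $\delta$. Take the product of $d$ copies of $\cH_{n_0}$ on disjoint blocks. At most $2^dK^{d/2}$ concepts differ from a given one in fewer than $d/2$ blocks. So we can greedily select $(\sqrt K/2)^d\ge K^{d/4}$ concepts that pairwise differ in at least $d/2$ blocks. Any two of them conflict on at least $d/2$ of the $dn_0$ points.
\end{proof}

\subsection{Other Label Spaces}

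Cesa-Bianchi and Haussler \cite{CH98} extended the lemma of \cite{ABCH97} to labels that are the vertices of a finite graph $G$, whose edges specify which labels count as different. A class is $G$-separated if every two members take adjacent labels at some point. It $G$-shatters $S$ if its restriction to $S$ contains a product $\prod_{x\in S}\{u_x,v_x\}$ of edges, and its $G$-dimension is the largest size of such a set. For fixed $G$ and $d$, they showed that a $G$-separated class of $G$-dimension at most $d$ on $n$ points has $n^{O(\log n)}$ members. We can now say exactly when this is tight.

\begin{corollary}
Fix $G$ and $d\ge1$. The largest size of such a class is $n^{O(1)}$ if $G$ is complete multipartite, and is $n^{\Theta(\log n)}$ otherwise.
\end{corollary}
\begin{proof}
If $G$ is not complete multipartite, then it has an edge $uv$ and a third vertex $z$ adjacent to neither $u$ nor $v$. Replacing $0,1,\star$ by $u,v,z$ in $\cH_n$ gives a $G$-separated class of $G$-dimension at most 1.

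If $G$ is complete multipartite, replace each label by the part containing it. This map is injective on a $G$-separated class. Suppose that the image has Natarajan dimension $D$, so that it contains a product of two-element sets on some $D$ points. The corresponding $2^D$ original functions are $G$-separated on these points. By \cite{CH98}, $2^D\le D^{O(\log D)}$ when $D\ge2$, and so $D=O(1)$. A class of bounded Natarajan dimension over a fixed label set has polynomial size \cite{Nat89}.
\end{proof}

\subsection{Covering Numbers at Intermediate Radii}

Consider the radii $\varepsilon\in(\gs,2\gs)$ left open in \cite{AMMSW26}. If the centers of a cover must belong to the class, then our results give the exact worst-case order, $\log^2n$. Indeed, a maximal $\varepsilon$-separated set is such a cover, and it has $2^{O(\log^2n)}$ members as in the proof of Theorem~\ref{thm:scales}(1). Conversely, the restriction of the class in that proof to its $n$th block is $2\gs$-separated, so every member of this restriction has to be a center.

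For arbitrary centers, we only narrow the gap. Theorem~\ref{thm:scales} shows that the order $\log^2n$ is never attained in this range, and that the exponent of $\log n$ can be as large as $4/3$ for $\varepsilon<3\gs/2$.

\begin{openproblem}
Fix a ratio $\varepsilon/\gs\in(1,3/2)$. What is the supremum, over all classes $\cF$, of $\limsup_n\frac{\log\log N(\cF,\varepsilon,n)}{\log\log n}$? It lies in $[4/3,2]$. Is it less than $2$?
\end{openproblem}

\appendix

\section{Proof of Lemma~\ref{lem:clique}}
\label{app:clique}

A concept will write a binary string on each edge of a complete graph, and a point will inspect the edges at one vertex. Any two points then inspect a common edge, which prevents shattering. On the other hand, a concept carries quadratically more information than a point inspects. Giving every two parties a common piece of a large secret is the pattern of key predistribution \cite{Blo84}.\footnote{We were led to this pattern by our recollection of a similar use of symmetric multilinear forms in recent work on the duality conjecture for metric entropy. No result from that work is used.} Reading each edge to a variable depth, with a bound only on the total depth, is adapted from the comparison of minimum hash values in \cite{Pab26}.

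\subsection{A Partial Class of VC Dimension 1}

Fix $t\ge2$. Let $E$ be the edge set of the complete graph on $[t]$, let $m=\binom t2$, and let $E_i$ be the set of the $t-1$ edges at vertex $i$. For a nonempty binary string $w$, let $w^\dagger$ be $w$ with its last bit flipped.

The domain $\cX_t$ consists of all tuples $x=(i,(w_e)_{e\in E_i})$, where $i\in[t]$ and the $w_e$ are nonempty binary strings of total length at most $4(t-1)$. For each $i$, there are $\binom{4(t-1)}{t-1}\le2^{4(t-1)}$ choices of the lengths. For each of these, there are at most $2^{4(t-1)}$ choices of the bits. Hence
\begin{equation}
\label{eq:domain}
|\cX_t|\le t\,2^{8(t-1)}\le2^{9(t-1)}.
\end{equation}

A \emph{labeling} $a=(a_e)_{e\in E}$ assigns an infinite binary string to every edge. It defines the partial concept
\[
h_a\big(i,(w_e)_{e\in E_i}\big)=\begin{cases}
1&\text{if $w_e$ is a prefix of $a_e$ for every }e\in E_i,\\
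0&\text{if $w_e^\dagger$ is a prefix of $a_e$ for every }e\in E_i,\\
\star&\text{otherwise.}
\end{cases}
\]

\begin{lemma}
\label{lem:vc1}
The class of all the concepts $h_a$ shatters no two points of $\cX_t$.
\end{lemma}
\begin{proof}
Take distinct points $x=(i,(w_e))$ and $x'=(j,(w'_e))$. Whether or not $i=j$, there is an edge $e\in E_i\cap E_j$. Assume without loss of generality that $|w_e|\ge|w'_e|$. If some concept has the pattern $(1,1)$ on $(x,x')$, then $w'_e$ is a prefix of $w_e$. If some concept has the pattern $(1,0)$, then $(w'_e)^\dagger$ is a prefix of $w_e$. These are distinct strings of the same length, so the two patterns cannot both occur.
\end{proof}

\subsection{Random Labelings Conflict}

\begin{lemma}
\label{lem:random}
Let $a,a'$ be labelings whose bits are all independent and uniform. Then $h_a$ and $h_{a'}$ conflict with probability at least $1-\exp(-m/2)$.
\end{lemma}
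\begin{proof}
Let $\ell_e\ge1$ be the first position at which $a_e$ and $a'_e$ differ. The $\ell_e$ are independent geometric variables with parameter $1/2$. Their sum is distributed as the number of fair coin tosses needed to see $m$ heads. By Hoeffding's inequality,
\[
\Pr\Big[\sum_{e\in E}\ell_e>4m\Big]=\Pr\big[\mathrm{Bin}(4m,1/2)<m\big]\le\exp(-m/2).
\]
Suppose that $\sum_e\ell_e\le4m$. Every edge has two endpoints, so some vertex $i$ satisfies $\sum_{e\in E_i}\ell_e\le8m/t=4(t-1)$. For $e\in E_i$, let $w_e$ consist of the first $\ell_e$ bits of $a_e$. Then $w_e^\dagger$ consists of the first $\ell_e$ bits of $a'_e$. The tuple $x=(i,(w_e)_{e\in E_i})$ belongs to $\cX_t$, and we have $h_a(x)=1$ and $h_{a'}(x)=0$.
\end{proof}

\subsection{Choosing the Parameters}

Let $y=\exp(m/4)>1$, and draw $K=\lceil y\rceil$ independent labelings. Since $\binom K2<y(y+1)/2<y^2$, Lemma~\ref{lem:random} and a union bound show that with positive probability all pairs conflict. Together with Lemma~\ref{lem:vc1}, this gives a pairwise conflicting class on $\cX_t$ of VC dimension at most 1 and size at least $\exp(t(t-1)/8)$.

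If $n\ge2^9$, take $t=1+\lfloor(\log n)/9\rfloor$. Then $|\cX_t|\le n$ by \eqref{eq:domain}, and $t-1\ge(\log n)/18$. Pad the domain to $n$ points, with every concept undefined on the added points. If $n<2^9$, take two concepts that conflict at one point and are undefined elsewhere. In both cases, $\log|\cH_n|\ge c\log^2(2n)$ for a sufficiently small absolute constant $c$. \qed

\section{Proof of Lemma~\ref{lem:tests}}
\label{app:tests}

We use the device of \cite{Pab26} in which the ground set is divided into buckets, a point is based on a dense subset of one bucket, and two points compare random ranks to decide which one reaches into the other. The new requirement is that all the tests of a point must intersect one another.

\subsection{Intersecting Prefixes}

\begin{lemma}
\label{lem:prefixes}
Let $r$ be sufficiently large and let $s=\lceil\sqrt{r\ln r}\rceil$. There are increasing chains $A_j(1)\subseteq A_j(2)\subseteq\dots\subseteq[r]$ for $j\in[r]$, with $|A_j(\rho)|\le\rho$, such that the following holds. For every $W\subseteq[r]$ with $|W|\ge r/4$, there are positive integers $\rho_1(W),\dots,\rho_r(W)$ with sum at most $21rs$ for which the sets
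\[
T_j(W)=A_j(\rho_j(W))\cap W,\qquad j\in[r],
\]
are nonempty and pairwise intersecting.
\end{lemma}
\begin{proof}
Draw $r$ independent infinite sequences of independent uniform elements of $[r]$. Let $A_j(\rho)$ be the set of the first $\rho$ terms of the $j$th sequence. Put $\alpha=s/r$, which is at most $1/64$ for large $r$.

Fix $W$. For $j=1,\dots,r$ in order, let $\rho_j$ be the least $\rho$ for which $A_j(\rho)\cap W$ has at least $s$ elements and meets each of $T_1(W),\dots,T_{j-1}(W)$. These numbers are almost surely finite, and we only need to bound their sum.

Condition on the first $j-1$ sequences, and let $\rho\ge16s$. Each earlier set has at least $s$ elements, so $A_j(\rho)$ misses it with probability at most $e^{-\alpha\rho}$. As long as fewer than $s$ elements of $W$ have appeared, the next term is a new element of $W$ with probability at least $1/4-\alpha\ge1/8$. By the Chernoff bound,
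\[
\Pr\big[|A_j(\rho)\cap W|<s\big]\le\Pr\big[\mathrm{Bin}(\rho,1/8)<s\big]\le e^{-\rho/64}\le e^{-\alpha\rho}.
\]
Altogether, $\Pr[\rho_j>\rho]\le re^{-\alpha\rho}$. Since $16s\alpha\ge\ln r$, we get $\Pr[\rho_j>16s+u]\le e^{-\alpha u}$ for all integers $u\ge0$.

It follows that, conditionally on the earlier sequences, $Y_j=\max(\rho_j-16s-1,0)$ is stochastically dominated by an exponential variable of rate $\alpha$. So the conditional expectation of $e^{\alpha Y_j/2}$ is at most 2, and Markov's inequality gives
\[
\Pr\Big[\sum_jY_j>4r/\alpha\Big]\le2^re^{-2r}<2^{-r}.
\]
By a union bound over $W$, there is a choice of the sequences such that for every $W$,
\[
\sum_j\rho_j(W)\le(16s+1)r+4r^2/s\le21rs,
\]
where the last step uses $r\le s^2$.
\end{proof}

\subsection{The Points and Their Tests}

Let $U=[r]\times[r]$, and call $\{i\}\times[r]$ its $i$th row. By Hoeffding's inequality, a Hamming ball of radius $r^2/4$ contains at most an $e^{-r^2/8}$ fraction of $\{0,1\}^U$. So we can greedily choose $\cC\subseteq\{0,1\}^U$ of size at least $e^{r^2/8}$ with all pairwise distances at least $r^2/4$.

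For $i\in[r]$ and $W\subseteq[r]$ with $|W|\ge r/4$, define
\[
V(i,W)=\big(\{i\}\times[r]\big)\ \cup\ \bigcup_{j\ne i}\big(\{j\}\times A_i(\rho_j(W))\big).
\]
This set has at most $r+21rs$ elements. A point is a tuple $x=(i,W,\lambda,\mu)$, where $\lambda,\mu\in\{0,1\}^{V(i,W)}$ differ at every element of $\{i\}\times W$. We set $V_x=V(i,W)$, $\lambda_x=\lambda$ and $\mu_x=\mu$. The tests of $x$ are the sets $\{i\}\times T_j(W)$ for $j\in[r]$. The number of points is at most $r\,2^r4^{r+21rs}=2^{O(r^{3/2}\sqrt{\log r})}$.

Property 1 holds by Lemma~\ref{lem:prefixes}, since all tests of $x$ lie in $\{i\}\times W$.

For property 2, let $x$ and $x'$ be based on $(i,W)$ and $(j,W')$, respectively. If $i=j$, then $V_{x'}$ contains the whole $i$th row, and hence every test of $x$. If $i\ne j$, we may assume by symmetry that $\rho_i(W')\ge\rho_j(W)$. Then
\[
V_{x'}\ \supseteq\ \{i\}\times A_j(\rho_i(W'))\ \supseteq\ \{i\}\times A_j(\rho_j(W))\ \supseteq\ \{i\}\times T_j(W),
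\]
and the last set is a test of $x$.

For property 3, distinct $a,a'\in\cC$ differ in at least $r/4$ positions of some row $i$. Let $W$ be the set of these positions, and take $x=(i,W,a|_{V(i,W)},a'|_{V(i,W)})$. \qed

\section{Upper Bounds by Counting Shattered Pairs}
\label{app:upper}

We count shattered pairs, following \cite{Paj85,ABCH97}, and use the count as a potential while processing the points in order, following the disambiguation procedure of \cite{AHHM21}. The selection of a level by the decay of its tails in Section~\ref{subsec:ub-main} is in the spirit of \cite{RV06}.

\subsection{A Partition Lemma}

Fix an integer $g\ge2$. For a finite class $\cG\subseteq\Z^{[n]}$, let $Z(\cG)$ be the number of pairs $(S,\theta)$ with $\theta\in\Z^S$ that $\cG$ $g$-shatters. A nonempty class shatters the empty pair, so it has $Z\ge1$, while $Z(\emptyset)=0$. We say that $\cG$ has \emph{width} at most $L$ if at each point, its values lie in an interval of $L$ integers. A threshold of a shattered pair must lie in that interval. So if $\cG$ has width at most $L$ and $\fat_g(\cG)\le d$, where $1\le d\le n$, then
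\begin{equation}
\label{eq:Z}
Z(\cG)\le\sum_{i=0}^d\binom niL^i\le(eLn/d)^d.
\end{equation}
Given a nonempty class $\cG$ and a point $x$, define the \emph{weight} of $I\subseteq\Z$ by
\[
w(I)=\frac{Z(\{f\in\cG:f(x)\in I\})}{Z(\cG)},
\]
and write $w(v)$ for $w(\{v\})$. Weights lie in $[0,1]$ and are monotone under inclusion.

\begin{lemma}
\label{lem:weights}
For every integer $v$, we have $w((-\infty,v])+w([v+g,\infty))\le1$. Moreover, $\sum_{v\in\Z}w(v)\le g$.
\end{lemma}
\begin{proof}
Let $\cG^-=\{f\in\cG:f(x)\le v\}$ and $\cG^+=\{f\in\cG:f(x)\ge v+g\}$. Every pair shattered by one of them is shattered by $\cG$. Suppose that $(S,\theta)$ is shattered by both. Then $x\notin S$, since otherwise $\cG^-$ would force $\theta_x\le v-g$ and $\cG^+$ would force $\theta_x\ge v+g$. Adding $x$ with threshold $v$ gives a pair that is shattered by $\cG$, but by neither $\cG^-$ nor $\cG^+$. Distinct pairs have distinct extensions. Hence $Z(\cG)\ge Z(\cG^-)+Z(\cG^+)$, which is the first claim.

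Applying this inequality to the subclass with $f(x)\ge v$ gives $w([v,\infty))\ge w(v)+w([v+g,\infty))$. So the weights $w(v)$ sum to at most 1 over each residue class modulo $g$.
\end{proof}

\begin{lemma}
\label{lem:partition}
Let $\cF\subseteq\Z^{[n]}$ be finite and nonempty, and let $p\ge1$ and $\eta\ge0$. Suppose that for every nonempty $\cG\subseteq\cF$ and every point $x$, there is a partition of $\Z$ into intervals $I$ of at most $L$ integers with $\sum_Iw(I)^p\le1+\eta$. Then $\cF$ can be partitioned into at most $e^{\eta n}Z(\cF)^p$ classes of width at most $L$.
\end{lemma}
\begin{proof}
Start with the single part $\cF$. For $x=1,\dots,n$, split each current part $\cG$ according to the interval that contains $f(x)$, using the partition given for $\cG$ and $x$. Discard empty parts. Each round multiplies the sum of $Z(\cG)^p$ over all parts by at most $1+\eta$. At the end, every part has width at most $L$ and contributes at least 1 to this sum.
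\end{proof}

\subsection{The Upper Bound in Theorem~\ref{thm:main}}
\label{subsec:ub-main}

Let $\cF\subseteq\{0,\dots,b-1\}^{[n]}$ be nonempty and $2$-separated, with $\fat_2(\cF)\le d$. We take $g=2$ and apply Lemma~\ref{lem:partition} twice, both times with $\eta=d/n$. The first application removes the dependence on $b$.

\paragraph{Reducing to small width.}
Let $k=\lceil\log\log(2n/d)\rceil$. We verify the hypothesis of Lemma~\ref{lem:partition} with $p=4$ and $L=2k+2$. Given $\cG$ and $x$, let $v$ be the largest integer with $w([v,\infty))>1/2$. For $j\ge0$, put
\[
I_j=[v-1-j,\ v+j],\qquad q_j=\max\big\{w((-\infty,v-2-j]),\ w([v+1+j,\infty))\big\}.
\]
The choice of $v$ and Lemma~\ref{lem:weights} give $q_j\le q_0\le1/2$ and $w(I_j)\le1-q_{j+1}$. Partition $\Z$ into $I_j$ and singletons. Each of these singletons has weight at most $q_j$, and their weights sum to at most 2. So this partition satisfies
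\[
\sum_Iw(I)^4\le1-q_{j+1}+2q_j^3\le1-q_{j+1}+q_j^2.
\]
If $q_{j+1}\ge q_j^2$ for some $j<k$, then this $j$ makes the sum at most 1. Otherwise $q_k\le2^{-2^k}\le d/n$, and $j=k$ makes the sum at most $1+d/n$. By Lemma~\ref{lem:partition} and \eqref{eq:Z}, $\cF$ splits into at most $e^d(ebn/d)^{4d}$ parts of width at most $2k+2\le6n/d$.

\paragraph{Reducing to width two.}
By \eqref{eq:Z}, each of these parts has $Z\le(6en^2/d^2)^d$. We apply Lemma~\ref{lem:partition} to each of them with $L=2$ and $p=\lceil\log(n/d)\rceil+2$. By Lemma~\ref{lem:weights}, all integers of weight more than $1/2$ lie in one interval of two integers. Partition $\Z$ into this interval and singletons. Then
\[
\sum_Iw(I)^p\le1+2\cdot2^{-(p-1)}\le1+d/n.
\]
So each part splits further into at most $e^d(6en^2/d^2)^{dp}$ classes of width at most 2.

A class of width at most 2 contains at most one member of the $2$-separated class $\cF$. Therefore
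\[
\log|\cF|\le2d\log e+4d\log(ebn/d)+dp\log(6en^2/d^2)=O\big(d\log b+d\log^2(2n/d)\big).
\]
This completes the proof of Theorem~\ref{thm:main}. \qed

\subsection{Part (2) of Theorem~\ref{thm:scales}}

Choose $\gamma$ with $\gs<\gamma<\varepsilon$, and put $\tau=(\varepsilon-\gamma)/2$ and $g=\lceil\gamma/\tau\rceil+1$. Fix $n$ points, possibly with repetitions, and let $\cF'\subseteq\Z^{[n]}$ consist of the functions $\lfloor f/\tau\rfloor$ on these points, for $f\in\cF$. A set that is $g$-shattered by $\cF'$ is shattered by $\cF$ with gap $(g-1)\tau\ge\gamma$. So $\fat_g(\cF')\le\fat_\gamma(\cF)<\infty$, and \eqref{eq:Z} gives $\log Z(\cF')=O(\log n)$.

Let $p=1+\lceil2\ln n/\ln\ln n\rceil$ and $\beta=(\ln g)/(p-1)$. Since $g$ is fixed, we have $\beta<1$ and $\beta^{p-1}\le1/n$ for all large $n$. We verify the hypothesis of Lemma~\ref{lem:partition} with $L=2g-1$ and $\eta=g/n$. If every integer has weight at most $1-\beta$, then the partition into singletons satisfies
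\[
\sum_vw(v)^p\le g(1-\beta)^{p-1}\le1.
\]
Otherwise, some integer $v$ has weight more than $1-\beta$. By Lemma~\ref{lem:weights}, every integer outside $[v-g+1,v+g-1]$ then has weight less than $\beta$. The partition into this interval and singletons satisfies
\[
\sum_Iw(I)^p\le1+g\beta^{p-1}\le1+g/n.
\]

Thus $\cF'$ splits into at most $e^gZ(\cF')^p=2^{O(\log^2n/\log\log n)}$ parts of width at most $2g-1$. At each point, the original functions corresponding to one part take values in a real interval of length $(2g-1)\tau\le2\gamma+3\tau<2\varepsilon$. So they lie in a single ball of radius $\varepsilon$, and no two of them are $2\varepsilon$-separated. This bounds both $N(\cF,\varepsilon,n)$ and $P(\cF,2\varepsilon,n)$ as claimed. \qed

\end{document}
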